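# Dense Random Projections and Lean Walsh Transforms, One Sign at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liberty, Ailon and Singer showed that a matrix with unit columns, composed with a random $\pm1$ diagonal matrix, nearly preserves the length of each vector in an explicit set with high probability. For their Lean Walsh matrices this set is large and the projection takes linear time. We give an elementary proof of these results, with better constants in the tail bound. First, we obtain both tails of the underlying concentration inequality by averaging over one sign, with no appeal to Talagrand's inequality, decoupling, Gaussian variables or eigenvalues. Second, we remove the two other imported ingredients, the Riesz–Thorin theorem and the Ailon–Liberty transform.

## Introduction

A random projection is a random linear map $\Psi$ from $\mathbb R^d$ to a space of lower dimension which preserves the length of any fixed vector within a factor $1\pm\varepsilon$, with probability at least $1-\delta$. By the lemma of Johnson and Lindenstrauss [2], dimension $O(\log(1/\delta)/\varepsilon^2)$ is enough. Throughout, $0<\varepsilon<1/2$, $0<\delta<1$ and

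$$k=32\log(16/\delta)/\varepsilon^2 .$$

Matrices of independent signs [3] attain this dimension at a cost of $O(kd)$ operations per vector. Faster constructions appear in [4, 5, 6].

Liberty, Ailon and Singer [1] considered maps $AD_s$, where $A$ is a fixed matrix with unit columns and $D_s$ is a diagonal matrix of independent random signs. Their main result has three parts.

1. The map $AD_s$ is a random projection for all unit vectors $x$ with $\|AD_x\|_2\le k^{-1/2}$, where $D_x=\operatorname{diag}(x)$.
2. A Lean Walsh matrix $A$ can be applied in $O(d)$ operations, and for it this condition follows from an $\ell_p$ bound on $x$. In particular, for any fixed $\gamma>0$ one can arrange that $\|x\|_\infty\le k^{-1/2}d^{-\gamma}$ suffices.
3. If $d\ge k^{2+\gamma'}$ for a fixed $\gamma'>0$, a second projection brings the dimension down to $O(k)$, and the total time is still $O(d)$.

The difficulty lies in showing that $\|Ms\|_2$, for a fixed matrix $M$ and random signs $s$, concentrates around $\|M\|_F$ at scale $\|M\|_2$. In [1] this is deduced from Talagrand's inequality [7] and an estimate of the median. It also follows from the Hanson–Wright inequality, which Rudelson and Vershynin [8] proved by decoupling. Hsu, Kakade and Zhang [9] gave a short argument for the upper tail. The simplest earlier proofs of both tails that we know are the Gaussian comparisons of Dadush, Guzmán and Olver [10] and of Ziemann [11]. Skórski [12] recently obtained sharp constants by a refined comparison. Table 1 lists what these routes require.

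| | Tools for the concentration bound | Tails |
|---|---|---|
| Liberty, Ailon, Singer [1] | Talagrand's inequality, median estimate | both |
| Rudelson, Vershynin [8] | Decoupling, Gaussian comparison, diagonalization, $\chi^2$ estimates | both |
| Hsu, Kakade, Zhang [9] | Gaussian linearization, diagonalization, $\chi^2$ estimates | upper |
| Various authors [10, 11, 12] | Direct Gaussian comparison, diagonalization, $\chi^2$ estimates | both |
| This work | $u\sinh u\le u^2\cosh u$ and $1-u\le e^{-u}$ | both |

*Table 1: Routes to the concentration of $\|Ms\|_2$. Markov's inequality is omitted.*

In this work we average over a single sign, in the manner of Chatterjee's version of Stein's method [13]. The error term this produces is bounded by a linear function of $\|Ms\|_2^2$ itself, and one choice of a parameter then gives the tail bound. Section 1 contains this argument and proves part 1. Section 2 proves parts 2 and 3, the latter for all $d\ge k^2\log^2k$. No result from the references is used in the proofs.

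## 1 Norm concentration and the good set

For a matrix, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The vector $s$ always consists of independent uniform signs.

### 1.1 Random signed sums

**Lemma 1.1.** *For every nonzero real or complex matrix $M$ and every $t>0$,*

$$\Pr\big[\,\big|\|Ms\|_2-\|M\|_F\big|\ge t\,\big]\le 2\exp\Big(-\frac{t^2}{24\|M\|_2^2}\Big).$$

Lemma 1.1 of [1] has $16$ and $32$ in place of $2$ and $24$.

*Proof.* Stacking the real and imaginary parts of $M$ preserves $\|Ms\|_2$ and $\|M\|_F$ and does not increase $\|M\|_2$. So let $M$ be real, and scale it so that $\|M\|_2=1$. Write $F=\|M\|_F$, let $\Delta$ be the diagonal part of $M^TM$, and put

$$h=(M^TM-\Delta)s,\qquad Z=\|Ms\|_2^2-F^2=\sum_i s_ih_i .$$

The diagonal entries of $\Delta$ lie in $[0,1]$ and sum to $F^2$, so

$$\|h\|_2^2\le 2\|M^TMs\|_2^2+2\|\Delta s\|_2^2\le 2\|Ms\|_2^2+2F^2=2(Z+2F^2).\tag{1}$$

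Fix a real $\lambda$ and all signs except $s_i$. Then $h_i$ is fixed and $Z=2s_ih_i+\text{const}$. The inequality $u\sinh u\le u^2\cosh u$, at $u=2\lambda h_i$, says that $E_{s_i}[\lambda s_ih_ie^{\lambda Z}]\le 2\lambda^2E_{s_i}[h_i^2e^{\lambda Z}]$. Average over the other signs, sum over $i$ and use (1):

$$E\big[\big(\lambda Z-4\lambda^2(Z+2F^2)\big)\,e^{\lambda Z}\big]\le0.\tag{2}$$

Let $y=F+t$ for the upper tail and $y=F-t$ for the lower tail. We may assume $y\ge0$, since otherwise that tail is empty. Set

$$z=y^2-F^2,\qquad \lambda=\frac{z}{4(z+4F^2)}<\frac14,\qquad U=\lambda\Big(Z-\frac z2\Big).$$

Since $8\lambda F^2=(1-4\lambda)z/2$, the factor multiplying $e^{\lambda Z}$ in (2) is $(1-4\lambda)U$. Hence $E[Ue^U]\le0$. As $1-U\le e^{-U}$, this gives

$$E[e^U]\le1+E[Ue^U]\le1 .$$

On the tail in question $Z/z\ge1$, and therefore

$$U\ge\frac{\lambda z}{2}=\frac{t^2(y+F)^2}{8(y^2+3F^2)}\ge\frac{t^2}{24}.$$

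By Markov's inequality each tail has probability at most $e^{-t^2/24}$. $\square$

### 1.2 Projections from a fixed matrix

**Definition 1.1** ([1]). *A matrix $A$ with $d$ columns is column normalized if all its columns have Euclidean norm $1$. For such a matrix put $\|x\|_A=\|AD_x\|_2$ and*

$$\chi(A,\varepsilon,\delta)=\{x\in\mathbb S^{d-1}:\ \|x\|_A\le k^{-1/2}\}.$$

**Lemma 1.2.** *If $A$ is column normalized and $x\in\chi(A,\varepsilon,\delta)$, then*

$$\Pr\big[\,\big|\|AD_sx\|_2-1\big|\ge\varepsilon\,\big]\le2e^{-\varepsilon^2k/24}\le\delta/8 .$$

*Proof.* Apply Lemma 1.1 to $M=AD_x$. Here $Ms=AD_sx$, $\|M\|_F=\|x\|_2=1$ and $\|M\|_2\le k^{-1/2}$. $\square$

This is part 1 of the main result.

### 1.3 Bounding $\|\cdot\|_A$ by $\ell_p$ norms

**Lemma 1.3.** *Let $A$ be column normalized, $1<p\le\infty$ and $1/p+1/q=1$. Then*

$$\|x\|_A\le\|x\|_{2p}\,\|A^*\|_{2\to2q}\le\|x\|_{2p}\,\|A\|_2^{1/q},$$

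*where $\|A^*\|_{2\to2q}$ is the norm of the adjoint as a map from $\ell_2$ to $\ell_{2q}$.*

*Proof.* We have $\|x\|_A=\|D_xA^*\|_2$. Let $w=A^*y$ with $\|y\|_2=1$. Hölder's inequality gives $\|D_xw\|_2\le\|x\|_{2p}\|w\|_{2q}$, which is the first bound. Each $w_i$ is an inner product of unit vectors, so $|w_i|\le1$. Thus $\sum_i|w_i|^{2q}\le\sum_i|w_i|^2\le\|A\|_2^2$, which is the second. $\square$

The second bound replaces the use of the Riesz–Thorin theorem in [1].

## 2 Lean Walsh matrices

**Definition 2.1** ([1]). *A seed is a column normalized matrix $A_1\in\mathbb C^{r\times c}$ with $r<c$ and $A_1A_1^*=(c/r)I$. Its skewness is $\alpha=\log r/\log c<1$. The Lean Walsh matrices of this seed are $A_\ell=A_1\otimes A_{\ell-1}$.*

As in [1], inputs are padded with zeros so that $d=c^\ell$, and we write $A=A_\ell$. Constants in running times may depend on the seed.

**Fact 2.1.** *The matrix $A$ has size $d^\alpha\times d$, is column normalized, and has $\|A\|_2=d^{(1-\alpha)/2}$. It can be applied in $O(d)$ operations.*

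*Proof.* There are $r^\ell=d^\alpha$ rows, each column is a tensor product of unit vectors, and $AA^*=(c/r)^\ell I=d^{1-\alpha}I$. To apply $A_\ell$, cut the input into $c$ blocks, form the $r$ combinations of blocks prescribed by the rows of $A_1$, and apply $A_{\ell-1}$ to each. Level $j$ of this recursion costs $O(rd\,(r/c)^j)$, and these costs sum to $O(d)$. $\square$

### 2.1 The good set of a Lean Walsh matrix

**Lemma 2.1.** *For every Lean Walsh matrix $A$ and every $1<p\le\infty$,*

$$\Big\{x\in\mathbb S^{d-1}:\ \|x\|_{2p}\le k^{-1/2}d^{-\frac{1-\alpha}{2}(1-\frac1p)}\Big\}\subset\chi(A,\varepsilon,\delta).$$

*For every $\gamma>0$ there is a real seed, depending only on $\gamma$, for which*

$$\{x\in\mathbb S^{d-1}:\ \|x\|_\infty\le k^{-1/2}d^{-\gamma}\}\subset\chi(A,\varepsilon,\delta).$$

*Proof.* For the first inclusion, insert $\|A\|_2=d^{(1-\alpha)/2}$ in Lemma 1.3. For the second, let $c$ be a power of two, take $r=c-1$ rows of the $\pm1$ Walsh–Hadamard matrix of order $c$, and divide them by $\sqrt r$. This is a seed, and $\alpha\ge1-2\gamma$ once $c$ is large. Now take $p=\infty$. $\square$

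Fact 2.1 and Lemma 2.1 are part 2 of the main result.

### 2.2 Reaching dimension $k$

It remains to pass from dimension $d^\alpha$ to dimension $k$. For this, [1] quotes the transform of Ailon and Liberty [6], whose analysis uses dual BCH codes and Talagrand's inequality. We show that Lemma 1.1 is enough here too. From [6] we take the idea of flattening a vector by repeated randomized Hadamard transforms. We apply them alternately along the two sides of a square array.

**Lemma 2.2.** *For every $n$ there is a random $\lceil k\rceil\times n$ matrix $R$ such that*

$$\Pr\big[\,\big|\|Rv\|_2-1\big|\ge\varepsilon\,\big]\le\delta/2$$

*for each unit vector $v\in\mathbb R^n$. It can be applied in $O(N\log^2N)$ operations, where $N=n+k^2$.*

*Proof.* For a real array $X$, let $\rho(X)$ be the largest Euclidean norm of a column. Let $\tilde X$ be $X$ with each entry multiplied by a fresh random sign, and let $\Phi(X)$ be the vector of column sums of $\tilde X$. Then $\Phi(X)=Ms$, where the rows of $M$ are the columns of $X$ placed on disjoint sets of coordinates. Thus $\|M\|_F=\|X\|_F$ and $\|M\|_2=\rho(X)$. When $\|X\|_F=1$, Lemma 1.1 gives

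$$\Pr\big[\,\big|\|\Phi(X)\|_2-1\big|\ge t\,\big]\le2e^{-t^2/(24\rho(X)^2)}.\tag{3}$$

*The map.* Let $m$ be the least power of two with $m\ge\max(\sqrt n,3600k)$, and let $J=\log_2m$. Let $H$ be the orthogonal Walsh–Hadamard matrix of order $m$, with entries $\pm m^{-1/2}$. Pad $v$ with zeros to an $m\times m$ array $X_0$ and compute

$$X_{j+1}=(H\tilde X_j)^T\quad(0\le j<J),\qquad w=\Phi(X_J),\qquad Rv=\Phi(W),$$

where $W$ has $\lceil k\rceil$ columns, all equal to $w/\sqrt{\lceil k\rceil}$. The last step is multiplication by a dense sign matrix, as in [3]. For fixed signs the whole map is linear. With the fast Walsh–Hadamard transform it costs $O(m^2\log^2m+mk)=O(N\log^2N)$.

*Flattening.* Every $X_j$ has Frobenius norm $1$. Given $X_j$, each column of $X_{j+1}$ is distributed as $m^{-1/2}\Phi(X_j)$, because the signs in a row of $H$ can be absorbed into the random signs. Use (3) with $t=\sqrt m\,\rho(X_j)/2$ and take a union bound over columns and rounds. We get

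$$\rho(X_{j+1})\le m^{-1/2}+\tfrac12\rho(X_j)\qquad\text{for all }j<J,$$

except with probability $2mJe^{-m/96}\le e^{-m/192}\le\delta/16$. Here we used $2mJ\le m^2\le e^{m/192}$, valid for $m\ge3600$, and $m/192\ge k\ge\log(16/\delta)$. Since $\rho(X_0)\le1$, it follows that

$$\rho(X_J)\le2m^{-1/2}+m^{-1}\le3m^{-1/2}\le k^{-1/2}/20 .$$

*Distortion.* Apply (3) to $X_J$ with $t=\varepsilon/20$, and then to $W/\|w\|_2$ with $t=0.9\varepsilon$, each time conditioning on the earlier steps. Each application fails with probability at most $2e^{-0.81\varepsilon^2k/24}\le\delta/8$. So, except with probability $5\delta/16$,

$$1-\varepsilon<(1-\varepsilon/20)(1-0.9\varepsilon)\le\|Rv\|_2\le(1+\varepsilon/20)(1+0.9\varepsilon)<1+\varepsilon .\qquad\square$$

**Theorem 2.1.** *Let $A$ be a Lean Walsh matrix of a fixed seed. There is a random map $R$, independent of $s$, such that $\Psi=RAD_s$ maps $\mathbb R^d$ to $\mathbb R^{\lceil k\rceil}$, can be applied in $O(d+k^2\log^2k)$ operations, and satisfies*

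$$\Pr\big[(1-\varepsilon)^2\le\|\Psi x\|_2\le(1+\varepsilon)^2\big]\ge1-\delta$$

*for every $x\in\chi(A,\varepsilon,\delta)$. For each $\gamma>0$ the seed can be chosen so that this covers all unit vectors with $\|x\|_\infty\le k^{-1/2}d^{-\gamma}$.*

*Proof.* Take $R$ from Lemma 2.2 with $n=2d^\alpha$, identifying $\mathbb C^{d^\alpha}$ with $\mathbb R^{n}$. Apply Lemma 1.2, and then Lemma 2.2 conditionally on $s$. The total failure probability is at most $\delta/8+\delta/2$. By Fact 2.1 the cost is $O(d+d^\alpha\log^2d+k^2\log^2k)$, and the middle term is $O(d)$ because $\alpha<1$. The last claim is Lemma 2.1. $\square$

The time is $O(d)$ whenever $k^2\log^2k=O(d)$, and in particular when $d\ge k^{2+\gamma'}$. This is part 3. As in [1], the distortions of the two stages multiply, and running both with $\varepsilon/3$ gives total distortion $\varepsilon$.

### 2.3 Comparison to earlier proofs

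The Gaussian route to Lemma 1.1, in the form given in [11], begins by replacing the signs with Gaussians one at a time. It then diagonalizes $M^TM-\Delta$, uses rotation invariance, and estimates a product of $\chi^2$ moment generating functions. A Chernoff bound in two regimes gives the Hanson–Wright inequality. One must still bound two norms of $M^TM-\Delta$ and pass from $\|Ms\|_2^2$ to $\|Ms\|_2$. The proof in Section 1.1 has no induction, auxiliary random variables, spectral decomposition or split into regimes. The Gaussian proofs do cover arbitrary quadratic forms and subgaussian coordinates, but the results of [1] need neither.

The closest earlier argument is Chatterjee's [13]. Inequality (2) is what his method of exchangeable pairs gives when one sign is resampled and (1) is inserted. Bounding a squared gradient by the function itself is also a familiar idea from the theory of self-bounding functions [14]. What we add is the observation that (1) makes this method sufficient for the theorem of [1], together with a shorter ending. Chatterjee reads an inequality like (2) as a differential inequality and integrates it separately for each tail. We use it at a single value of $\lambda$. The price is a constant: Theorem 1.5 of [13], combined with (1), would give $16$ in place of $24$.

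## 3 Conclusion and future work

All the probability needed for the results of [1] is contained in Lemma 1.1, which follows from an average over one sign. The rest uses Hölder's inequality, the identity $AA^*=d^{1-\alpha}I$ and geometric series. The good sets and the linear running time are those of [1], so the comparison made there with the sparse projections of [5] is unchanged.

We have not optimized the constants in Lemma 2.2. As a transform in its own right it is slower than that of [6] by logarithmic factors, which the gap between $d^\alpha$ and $d$ absorbs here. We also do not address the question, raised in [1], of mapping an arbitrary unit vector into $\chi(A,\varepsilon,\delta)$ in linear time.
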